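# One Orthogonality Relation: A Short Proof of Decontamination Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Decontaminating Dataset Distillation (DeDD) matches a synthetic set to corrected class means computed from noisy labels. Its main theorem says that the resulting loss has the clean gradient in expectation, and that its expected value exceeds the clean loss by a constant of order $1/n$. The original proof first derives mixture formulas for the observed densities, and then treats the gradient and the loss separately. We prove the full theorem, with the same constants, without a density formula or a gradient formula. The proof rests on one relation, familiar from measurement-error regression: the noisy label is orthogonal to the residual of the features on the true label. This relation is also necessary for the corrected means to be unbiased. We also give a short proof of the accompanying loss deviation bound, in a slightly stronger form.

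## 1 Introduction

Dataset distillation (Wang et al., 2018) looks for a few synthetic examples that can stand in for a training set. Distribution matching (DM) (Zhao & Bilen, 2023) finds them by matching class means under random encoders. Wrong labels shift these means. DeDD (Anonymous, 2027) corrects each class mean by combining it with the mean of the remaining samples. The main result of that paper, its Theorem 1, shows that this correction restores the clean objective in expectation, up to an additive constant.

The original proof follows the usual route for mutually contaminated distributions (Scott et al., 2013; Menon et al., 2015). It expresses each observed density as a mixture of clean densities, integrates, and collects coefficients. This establishes more than the theorem needs, since DM sees a distribution only through its feature mean.

We instead regress the features on the true class indicator. In the language of instrumental variables, the noisy label is then an instrument, and the corrected mean is the intercept of a line through two points. This viewpoint is classical (Wald, 1940; Goodman, 1953; Aigner, 1973). Our contributions come from applying it to DeDD:

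- *Short proof*: One conditioning argument gives unbiasedness, unbiasedness gives the loss identity, and the gradient identity is the derivative of the loss identity (Theorem 1). No result of the DeDD paper is used.
- *Loss deviation*: The second theorem of that paper follows from a normal equation. We obtain it in mean square, which improves the confidence factor from $1/\eta$ to $1/\sqrt{\eta}$ (Theorem 2 and Corollary 1).
- *Exact condition*: The orthogonality relation is equivalent to unbiasedness (Proposition 1), and it can hold when the mixture formulas are false.

## 2 Preliminaries

This section fixes the setting, which is that of Anonymous (2027).

### 2.1 Distribution Matching

Let $(\boldsymbol{x},y)$ be an input with its true label $y\in\{1,\dots,K\}$. Let $\psi_{\boldsymbol{\vartheta}}$ be an encoder into $\mathbb{R}^m$, with $\boldsymbol{\vartheta}$ random and independent of the data. A synthetic set $\mathcal{S}$ has a nonempty part $\mathcal{S}^c$ for each class. The clean means, synthetic means and clean loss are

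$$\mu_c^{\mathcal{R}}:=\mathbb{E}[\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})\mid y=c,\boldsymbol{\vartheta}],\qquad \mu_c^{\mathcal{S}}:=\frac{1}{|\mathcal{S}^c|}\sum_{\boldsymbol{s}\in\mathcal{S}^c}\psi_{\boldsymbol{\vartheta}}(\boldsymbol{s}),\qquad \mathcal{L}_{\mathrm{DM}}:=\mathbb{E}_{\boldsymbol{\vartheta}}\sum_{c=1}^K\|\mu_c^{\mathcal{R}}-\mu_c^{\mathcal{S}}\|^2 .$$

Vector norms are Euclidean. As usual, maps are jointly measurable, derivatives are taken on an open domain, and the label events on which we condition have positive probability.

### 2.2 Distribution Matching under Label Noise

Only a noisy label $\tilde y$ is observed. The standing noise assumption of DeDD is that, for every $c$,

$$p(\tilde y=c\mid \boldsymbol{x},y=c)=p(\tilde y=c\mid y=c),\qquad p(\tilde y=c\mid \boldsymbol{x},y\ne c)=p(\tilde y=c\mid y\ne c). \tag{1}$$

Put $\alpha_c:=p(y=c\mid\tilde y=c)$, $\beta_c:=p(y\ne c\mid \tilde y\ne c)$ and $\Lambda_c:=\alpha_c+\beta_c-1$.

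The noisy dataset $\tilde{\mathcal{R}}$ has $n$ samples. For each $c$, it splits into $n_c^+$ samples labeled $c$ and $n_c^-$ others, with feature averages $\tilde\mu_c^+$ and $\tilde\mu_c^-$. The corrected mean and the DeDD loss are

$$\hat\mu_c:=\frac{\beta_c\tilde\mu_c^+-(1-\alpha_c)\tilde\mu_c^-}{\Lambda_c},\qquad \mathcal{L}_{\mathrm{DeDD}}:=\mathbb{E}_{\boldsymbol{\vartheta}}\sum_{c=1}^K\|\hat\mu_c-\mu_c^{\mathcal{S}}\|^2. \tag{2}$$

The two parts are i.i.d. samples from $p(\boldsymbol{x}\mid\tilde y=c)$ and $p(\boldsymbol{x}\mid\tilde y\neq c)$. As in the original proof, they are independent of each other, and their sizes grow in proportion to $n$. These last two conventions affect only the variance bound and its rate (Remark 3).

## 3 Methodology

We introduce the decomposition behind the proof and then state the results. Appendix A contains the proofs.

### 3.1 Class-Wise Residual Decomposition

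Fix $c$ and $\boldsymbol{\vartheta}$, and let $N:=\mathbf{1}\{y\ne c\}$ and $Z:=\mathbf{1}\{\tilde y=c\}$. With the slope $v:=\mathbb{E}[\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})\mid y\ne c]-\mu_c^{\mathcal{R}}$, define the residual $r$ by

$$\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})=\mu_c^{\mathcal{R}}+Nv+r,\qquad\text{so that}\qquad \mathbb{E}[r\mid N]=0. \tag{3}$$

This involves no modeling assumption, because every function of the binary variable $N$ is affine.

The proof shows that $\mathbb{E}[rZ]=0$. It follows that the expectations of $\tilde\mu_c^+$ and $\tilde\mu_c^-$ lie on the line $t\mapsto\mu_c^{\mathcal{R}}+tv$, at $t=1-\alpha_c$ and $t=\beta_c$. The estimator in Eq. (2) extrapolates from these two points to $t=0$.

### 3.2 Theoretical Analysis

**Theorem 1 (Decontamination Consistency; Anonymous, 2027).** *In the setting of Section 2, let $\Lambda_c>0$ for all $c$. Let each encoder be differentiable, with $\|\psi_{\boldsymbol{\vartheta}}\|\le B$ and $\|\nabla_{\boldsymbol{x}}\psi_{\boldsymbol{\vartheta}}\|_{\mathrm{op}}\le L$ everywhere. Then, for every $\mathcal{S}$:*

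(a) $\mathbb{E}_{\tilde{\mathcal{R}}}[\nabla_{\mathcal{S}}\mathcal{L}_{\mathrm{DeDD}}]=\nabla_{\mathcal{S}}\mathcal{L}_{\mathrm{DM}}$.

(b) $\mathbb{E}_{\tilde{\mathcal{R}}}[\mathcal{L}_{\mathrm{DeDD}}]=\mathcal{L}_{\mathrm{DM}}+V$, *where*

$$V:=\sum_{c=1}^K\mathbb{E}_{\boldsymbol{\vartheta}}\big[\operatorname{tr}\operatorname{Cov}[\hat\mu_c\mid\boldsymbol{\vartheta}]\big]\;\le\;\sum_{c=1}^K\frac{B^2}{\Lambda_c^2}\left(\frac{\beta_c^2}{n_c^+}+\frac{(1-\alpha_c)^2}{n_c^-}\right)=O(1/n). \tag{4}$$

Part (b) also controls linear probes. For $\mathcal{A}\in\{\mathcal{R},\mathcal{S}\}$, write $\mathbb{E}_{\mathcal{A}}$ for the average over the clean distribution or the synthetic set, respectively. For a fixed encoder and $\lambda>0$, let $W^{\mathcal{A}}$ minimize

$$\mathbb{E}_{\mathcal{A}}\|W^\top\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})-e_y\|^2+\lambda\|W\|_{\mathrm F}^2,$$

where $e_y$ is the one-hot label. For a loss $\ell$, the worst-case gap between the two probes is

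$$G:=\sup_{(\boldsymbol{x},y)}\Big|\ell\big((W^{\mathcal{S}})^\top\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x}),y\big)-\ell\big((W^{\mathcal{R}})^\top\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x}),y\big)\Big|.$$

**Theorem 2 (Mean-Square Loss Deviation).** *Assume the conditions of Theorem 1, and let $\ell(\cdot,y)$ be $L_\ell$-Lipschitz. Fix $\mathcal{S}$, and suppose that it shares with the clean distribution its class proportions $\pi_c$ and, for each encoder, its second-moment matrix $\Sigma=\mathbb{E}_{\mathcal{A}}[\psi_{\boldsymbol{\vartheta}}\psi_{\boldsymbol{\vartheta}}^\top]$. With $\pi_{\max}:=\max_c\pi_c$,*

$$\mathbb{E}_{\boldsymbol{\vartheta}}[G]\le\sqrt{\mathbb{E}_{\boldsymbol{\vartheta}}[G^2]}\le\frac{L_\ell B\pi_{\max}}{\lambda}\sqrt{\mathbb{E}_{\tilde{\mathcal{R}}}[\mathcal{L}_{\mathrm{DeDD}}]}=:\bar\epsilon. \tag{5}$$

**Corollary 1 (High-Probability Guarantee).** *Under the same conditions, for $\eta\in(0,1)$, we have $G\le\bar\epsilon/\sqrt{\eta}$ with probability at least $1-\eta$ over $\boldsymbol{\vartheta}$.*

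**Remark 1.** Under these hypotheses, Anonymous (2027) states the bound $\mathbb{E}_{\boldsymbol{\vartheta}}[G]\le\bar\epsilon$ and the threshold $\bar\epsilon/\eta$. Both follow from the statements above.

The last result shows that the orthogonality relation is exactly what unbiasedness requires. It is not needed for either theorem.

**Proposition 1 (Exact Bias).** *Keep the conditions of Theorem 1 except Eq. (1). Fix $c$ and $\boldsymbol{\vartheta}$, and let $q:=p(\tilde y=c)$. Then*

$$\mathbb{E}_{\tilde{\mathcal{R}}}[\hat\mu_c]-\mu_c^{\mathcal{R}}=\frac{p(y\ne c)}{\Lambda_c\,q(1-q)}\;\mathbb{E}[rZ].$$

**Remark 2.** Our proof uses Eq. (1) only to obtain $\mathbb{E}[rZ]=0$, which is strictly weaker. For example, take $y$ uniform on $\{1,2\}$ and $x=y+u$, with $u$ independent of $y$ and uniform on $[-\frac14,\frac14]$. Use the identity encoder on $(0,3)$, and flip the label exactly when $|u|>\frac15$. Then $\alpha_c=\beta_c=\frac45$ and $r=u$. Symmetry gives $\mathbb{E}[rZ]=0$, so the conclusions of Theorem 1 hold.

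However, $p(x\mid\tilde y=1)$ vanishes for $\frac15<|x-1|<\frac14$, where $p(x\mid y=1)>0$. The mixture formula on which the original proof rests is therefore false in this example.

## 4 Comparison with Existing Proofs

**The original proof.** Table 1 compares the two arguments for Theorem 1, starting from the same hypotheses. The theorem is elementary, and the saving consists of removing two components of its proof: the density lemma and the separate gradient calculation. The bias–variance identity is common to both proofs.

Table 1: Ingredients of the two proofs of Theorem 1.

| Task | Anonymous (2027), Appendices A.1 and A.3 | Appendix A.1 below |
|---|---|---|
| Using the noise assumption | Four applications of Bayes' rule and two density decompositions | One relation, $\mathbb{E}[rZ]=0$ |
| Unbiasedness | Integrate the mixtures and collect the coefficients of two clean means | Cancel one slope |
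| Expected loss | Bias–variance identity | The same |
| Rate | Compute covariance matrices, then take traces | Add scalar variances |
| Expected gradient | Derive a gradient formula, exchange expectations, and use unbiasedness again | Differentiate part (b) |

**Other routes.** We know of no other published proof of Theorem 1. The short unbiasedness arguments of Lu et al. (2019) and Scott & Zhang (2020) take the mixture formulas as their hypothesis, so they would still need the density lemma here. The estimators of Natarajan et al. (2013) and Patrini et al. (2016) are built from the forward flip rates $p(\tilde y\mid y)$ and differ from Eq. (2).

**Theorem 2.** Here we claim no new idea. We run the original argument one column at a time, which avoids the matrix closed form, and we postpone the square root, which gives the stronger statement.

## 5 Conclusion

Decontamination consistency follows from the orthogonality of the noisy label to one regression residual. That relation gives unbiased class means and hence the expected loss, whose derivative is the expected gradient. Like the original theorems, our results treat $\alpha_c$ and $\beta_c$ as known and $\mathcal{S}$ as fixed.

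## A Proofs

### A.1 Proof of Theorem 1

*Proof.* **Unbiasedness.** Fix $c$ and $\boldsymbol{\vartheta}$, and write $\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})=\mu_c^{\mathcal{R}}+Nv+r$ as in Eq. (3). Eq. (1) says that $\mathbb{E}[Z\mid\boldsymbol{x},N]=\mathbb{E}[Z\mid N]$. Since $r$ is a function of $(\boldsymbol{x},N)$ with $\mathbb{E}[r\mid N]=0$, conditioning first on $(\boldsymbol{x},N)$ and then on $N$ gives

$$\mathbb{E}[rZ]=\mathbb{E}\big[r\,\mathbb{E}[Z\mid N]\big]=0.$$

As $\mathbb{E}[r]=0$ too, $r$ has mean zero on both $\{Z=1\}$ and $\{Z=0\}$. On these events, $N$ has mean $1-\alpha_c$ and $\beta_c$, by definition. Hence

$$\mathbb{E}_{\tilde{\mathcal{R}}}[\tilde\mu_c^+]=\mu_c^{\mathcal{R}}+(1-\alpha_c)v,\qquad \mathbb{E}_{\tilde{\mathcal{R}}}[\tilde\mu_c^-]=\mu_c^{\mathcal{R}}+\beta_c v. \tag{6}$$

The two weights in Eq. (2) sum to one and cancel $v$, so $\mathbb{E}_{\tilde{\mathcal{R}}}[\hat\mu_c]=\mu_c^{\mathcal{R}}$.

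**Part (b).** Expand the square around $\mu_c^{\mathcal{R}}$. The cross term has mean zero, so

$$\mathbb{E}_{\tilde{\mathcal{R}}}\|\hat\mu_c-\mu_c^{\mathcal{S}}\|^2=\|\mu_c^{\mathcal{R}}-\mu_c^{\mathcal{S}}\|^2+\operatorname{tr}\operatorname{Cov}[\hat\mu_c\mid\boldsymbol{\vartheta}].$$

Summing over $c$ and averaging these nonnegative terms over $\boldsymbol{\vartheta}$ gives the identity in (b). Moreover, $\hat\mu_c=\sum_i a_i\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x}_i)$, with $n_c^+$ weights equal to $\beta_c/(\Lambda_cn_c^+)$ and $n_c^-$ weights equal to $-(1-\alpha_c)/(\Lambda_cn_c^-)$. The terms are independent, so their variances add to at most $B^2\sum_i a_i^2$. This gives Eq. (4).

**Part (a).** Since $V$ does not depend on $\mathcal{S}$, differentiating (b) gives

$$\mathbb{E}_{\tilde{\mathcal{R}}}[\nabla_{\mathcal{S}}\mathcal{L}_{\mathrm{DeDD}}]=\nabla_{\mathcal{S}}\mathbb{E}_{\tilde{\mathcal{R}}}[\mathcal{L}_{\mathrm{DeDD}}]=\nabla_{\mathcal{S}}\mathcal{L}_{\mathrm{DM}}.$$

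To justify this, note that $\|\hat\mu_c-\mu_c^{\mathcal{S}}\|\le 2B/\Lambda_c+B$ and that the derivative of $\mu_c^{\mathcal{S}}$ in each synthetic point has norm at most $L$. Thus $\sum_c\|\hat\mu_c-\mu_c^{\mathcal{S}}\|^2$ is differentiable and locally Lipschitz in $\mathcal{S}$, uniformly in $(\boldsymbol{\vartheta},\tilde{\mathcal{R}})$. Bounded convergence of its difference quotients shows that the derivatives exist and pass through $\mathbb{E}_{\boldsymbol{\vartheta}}$ and then through $\mathbb{E}_{\tilde{\mathcal{R}}}$. □

**Remark 3 (On the sampling conventions).** Neither identity uses the independence of the two parts or the growth of their sizes. If the parts are dependent, the inequality $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ gives Eq. (4) with an extra factor of $2$, so the rate is unchanged. The growth convention cannot simply be dropped. With clean labels and $n_c^+=1$, $V$ is at least the expected feature variance of class $c$, however large $n$ is.

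### A.2 Proof of Theorem 2

*Proof.* Fix $\boldsymbol{\vartheta}$. The ridge objective separates over columns. Column $c$ of $W^{\mathcal{A}}$ minimizes $\mathbb{E}_{\mathcal{A}}(w^\top\psi_{\boldsymbol{\vartheta}}(\boldsymbol{x})-\mathbf{1}\{y=c\})^2+\lambda\|w\|^2$, so it satisfies $(\Sigma+\lambda I)w_c^{\mathcal{A}}=\pi_c\mu_c^{\mathcal{A}}$. Put $u_c:=w_c^{\mathcal{S}}-w_c^{\mathcal{R}}$. Since $\Sigma\succeq0$,

$$\lambda\|u_c\|\le\|(\Sigma+\lambda I)u_c\|=\pi_c\|\mu_c^{\mathcal{S}}-\mu_c^{\mathcal{R}}\|.$$

At any input, the $c$-th logits of the two probes differ by at most $B\|u_c\|$. Therefore

$$G^2\le L_\ell^2B^2\sum_c\|u_c\|^2\le\Big(\frac{L_\ell B\pi_{\max}}{\lambda}\Big)^2\sum_c\|\mu_c^{\mathcal{S}}-\mu_c^{\mathcal{R}}\|^2 .$$

Average over $\boldsymbol{\vartheta}$, and use $\mathcal{L}_{\mathrm{DM}}\le\mathbb{E}_{\tilde{\mathcal{R}}}[\mathcal{L}_{\mathrm{DeDD}}]$ from Theorem 1(b). This gives the second inequality in Eq. (5). The first is Cauchy–Schwarz. □

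*Proof of Corollary 1.* Apply Markov's inequality to $G^2$. □

### A.3 Proof of Proposition 1

*Proof.* Eq. (3) gives $\mathbb{E}[r]=0$ without any noise assumption. Hence the means of $r$ on $\{Z=1\}$ and $\{Z=0\}$ are $\mathbb{E}[rZ]/q$ and $-\mathbb{E}[rZ]/(1-q)$. Adding these terms to the right-hand sides of Eq. (6) and substituting into Eq. (2) yields

$$\mathbb{E}_{\tilde{\mathcal{R}}}[\hat\mu_c]-\mu_c^{\mathcal{R}}=\frac{\beta_c(1-q)+(1-\alpha_c)q}{\Lambda_c\,q(1-q)}\;\mathbb{E}[rZ].$$

The numerator equals $p(y\ne c,\tilde y\ne c)+p(y\ne c,\tilde y=c)=p(y\ne c)$. □

## B Related Work

**Dataset Distillation.** The estimator in Eq. (2), Theorem 1 with its variance bound, and the first-moment form of Theorem 2 are due to Anonymous (2027). For clean labels, Li et al. (2026) show that minibatch gradients of DM are unbiased and analyze how sampling error passes to the distilled set.

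**Learning with Noisy Labels.** Scott et al. (2013) and Menon et al. (2015) develop the mutual contamination model. Natarajan et al. (2013), Lu et al. (2019) and Scott & Zhang (2020) construct unbiased corrected losses. Quadrianto et al. (2009), Patrini et al. (2016) and Luo et al. (2025) recover clean means from weak labels.

**Measurement Error.** Fitting a line through two group means goes back to Wald (1940). Goodman (1953) uses the linearity of a group mean in the composition of the group, and Aigner (1973) treats regression on a misclassified binary variable. Eq. (6) is the binary case of the regression calibration identity under nondifferential error (Carroll et al., 2006). Our first step applies this idea with the feature vector as the response.

**Unbiased Targets and Gradients.** An unbiased random target changes an expected squared loss only by a constant, a standard fact that also underlies Noise2Noise (Lehtinen et al., 2018). Bińkowski et al. (2018) pass from unbiased losses to unbiased gradients by exchanging derivative and expectation, as we do in part (a). They also show the converse: unbiased gradients force the bias of the loss to be locally constant.
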